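# Block Preconditioned SSOR Methods for *H*-Matrices: Reduction to Cycles and Undecidability of Comparison Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block iterations whose formula is fixed while the orders of the blocks are arbitrary. Consider a class of $H$-matrices given by a block pattern and a bound on the Jacobi radius of the comparison matrix. For any rational block iteration defined on this class, every eigenvalue that occurs already occurs for a weighted cycle. Likewise, a comparison theorem between $(I+S)$-preconditioned SSOR methods, with weights in $[0,1]$ and $0<\omega\le1$, holds for all $M$-matrices of a pattern if and only if it holds for weighted cycles. For $\omega=1$ and weights in $\{0,1\}$, this gives an algorithm that decides such theorems and finds their sharp exponents. If the weight $1/2$ is also allowed, the problem is undecidable, already for one preconditioning step of Pu and Wang against two on a prescribed pattern. It remains undecidable without a prescribed pattern if any number of steps, with at most two pivots per block row, is allowed.

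## 1. Introduction

Consider the system
$$Ax=b,\qquad A=(A_{pq})_{p,q=1}^m,\tag{1}$$
with square nonsingular diagonal blocks. Put $D=\operatorname{diag}(A_{11},\dots,A_{mm})$ and write
$$D^{-1}A=I-J=I-L-U,$$
where $L$ is strictly block lower triangular and $U$ is strictly block upper triangular. The block SSOR iteration matrix is
$$\mathscr L_\omega=(I-\omega U)^{-1}(I-\omega L)^{-1}\big((1-\omega)I+\omega L\big)\big((1-\omega)I+\omega U\big).\tag{2}$$

A *preconditioning step* with weights $\alpha_{pq}$, $p\ne q$, replaces $A$ by
$$(I+S)D^{-1}A=I-(J-S+SJ),\qquad S_{pq}=-\alpha_{pq}A_{pp}^{-1}A_{pq},\quad S_{pp}=0.\tag{3}$$
If $\alpha_{pq}\ne0$, we say that row $p$ *pivots* on $q$. A step is *simple* if each block row has at most one pivot. When $D=I$, a simple step is exactly the preconditioner $P_1$ of Pu and Wang [1]. A *preconditioned SSOR method* is a finite sequence of steps, each computed from the matrix left by the preceding one, followed by (2). Its iteration matrix is denoted by $T(A)$.

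Such preconditioners go back to Milaszewicz [2] and Gunawardena, Jain and Snyder [3]. Weighted versions appear in [4] and block versions in [5], and Song [6] treats a large collection of them. Pu and Wang give conditions for convergence on $H$-matrices and a chain of inequalities between spectral radii. Gemignani and Poloni [7] compare splittings under a prescribed block pattern. An exact convergence domain on $H$-matrices was found for unpreconditioned SSOR by Neumaier and Varga [8].

This literature asks two questions, one method at a time. Does the method converge for every $H$-matrix of a given class? Is it at least as fast as another method for every $M$-matrix? We treat these questions for all the methods together, always with arbitrary block orders.

* For arbitrary parameters, the first question reduces to matrices with one off-diagonal entry per row, arranged in a single cycle (Corollary 7).
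* For weights in $[0,1]$ and $0<\omega\le1$, so does the second (Corollary 9).
* For $\omega=1$ and weights in $\{0,1\}$, the second question is decidable, and the sharp exponent is computable (Theorem 10).
* For $\omega=1$ and weights in $\{0,\frac12,1\}$, it is undecidable (Theorems 11 and 12).

Several ideas are borrowed. Cyclic matrices are classical test cases for SSOR [8, 9]; the point here is that no other test cases are needed. The description of iterations by stopping rules, which underlies Lemma 4, is due to Wessels [10]. Theorem 6 rests on the generalized Berger–Wang formula [11, 12], and related connections between joint spectral radii and noncommutative functions appear in [13]. Theorem 10 uses a linear programming technique familiar from mean-payoff automata [14]. Theorem 11 uses the device of penalizing false zero tests from the counter-machine proof [15] of Krob's theorem on max-plus automata [16]. The closest undecidability result on spectral radii known to us is that of Blondel and Tsitsiklis [17]. It concerns arbitrary products of given matrices, whereas the methods here are stationary.

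## 2. Preliminaries

Let $\Gamma$ be a digraph on $\{1,\dots,m\}$, with loops allowed. A partitioned matrix $A=I-B$ with unit diagonal *has pattern $\Gamma$* if $B_{pq}=0$ whenever $(p,q)$ is not an arc. For $0<\nu\le1$, let $\mathcal H(\Gamma,\nu)$ consist of all such complex matrices, with all block orders, for which $\rho(|B|)<\nu$. Let $\mathcal M(\Gamma)$ consist of those with $B\ge0$ and $\rho(B)<1$.

Thus $\mathcal H(\Gamma,1)$ and $\mathcal M(\Gamma)$ are the nonsingular $H$-matrices and $M$-matrices with unit diagonal and pattern $\Gamma$. We allow empty blocks. Filling an empty block with an isolated unknown only adds the eigenvalue $(1-\omega)^2$ to $T(A)$.

A *walk series* is a formal sum $F=\sum_u f(u)u$ over the walks $u=(p_0,\dots,p_k)$ of $\Gamma$, of lengths $|u|=k\ge0$. Walks multiply by concatenation, and the product is zero if their ends do not match. The terms of length zero form the *constant part*. We write $F\succeq0$ if all coefficients are nonnegative. With $E_p$ the coordinate projection onto block $p$, put
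$$B^u=E_{p_0}BE_{p_1}\cdots BE_{p_k},\qquad F(A)=\sum_u f(u)B^u.$$
The series $I$ is the sum of the walks of length zero, and $\mathbf B$ is the sum of the arcs.

Call $F$ *$\nu$-admissible* if $f(u)x^{|u|}$ is bounded for every $0<x<\nu$. These series form an algebra. Since $\sum_{|u|=k}|B|^u=|B|^k$, they converge absolutely on $\mathcal H(\Gamma,\nu)$, and evaluation respects sums and products.

Let $w=(p_0,\dots,p_\ell)$ be a closed walk with $\ell\ge2$, extended periodically. The *cycle matrix* $A_{w,\beta}=I-B$ has index set $\mathbb Z/\ell\mathbb Z$. The index $j$ is placed in block $p_j$, and the only nonzero entries of $B$ are $B_{j,j+1}=\beta$. Hence
$$F(A_{w,\beta})_{ij}=\sum_{k\ge0,\ i+k\equiv j}f(p_i,\dots,p_{i+k})\,\beta^k.\tag{4}$$
The $1\times1$ identity matrix, placed in any block, counts as a *trivial* cycle matrix.

**Lemma 1** (see [18]). *For a square matrix $X\ge0$, the following are equivalent: $\rho(X)<1$; $(I-X)x>0$ for some $x>0$; $\sum_kX^k$ is finite; the diagonal of $\sum_kX^k$ is finite.*

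The next lemma is a special case of the generalized Berger–Wang formula of Shulman and Turovskiĭ.

**Lemma 2** (see [12]). *Take finitely many bounded operators on a complex Banach space, each the sum of an operator of norm at most $1$ and an operator of finite rank. If their joint spectral radius $\lim_k\max\|Q_1\cdots Q_k\|^{1/k}$ exceeds $1$, then some finite product of them has spectral radius greater than $1$.*

**Lemma 3** (see [19]). *It is undecidable whether a two-counter machine, started with both counters zero, halts.*

**Lemma 4.** *Consider a preconditioned SSOR method with weights in $[0,1]$ and $0<\omega\le1$.*

(a) *The method is defined on $\mathcal H(\Gamma,1)$, and $T$ is a walk series with nonnegative coefficients. The sum of these coefficients over the initial parts of any walk is at most $1$.*

(b) *For $A\in\mathcal M(\Gamma)$, each step produces a matrix $I-\widetilde B$ with $\widetilde B\ge0$ and $\rho(\widetilde B)<1$.*

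*Proof.* Suppose that $F,G\succeq0$ and $I-F=G(I-\mathbf B)$. Comparing coefficients gives
$$f(p)+g(p)=1,\qquad f(ua)+g(ua)=g(u)\tag{5}$$
for each vertex $p$ and each extension of a walk $u$ by an arc $a$. So all these coefficients lie in $[0,1]$, and $f$ sums to at most $1$ over the initial parts of a walk.

Assume inductively that the current matrix is $P(I-\mathbf B)=I-\widetilde B$, where $P\succeq I$ and $\widetilde B\succeq0$ has no constant part. The Neumann series gives $D^{-1}\succeq I$ and $J\succeq0$. By (3), the next matrix has the same form.

Applying (5) to $F=J$ and $G=D^{-1}P$ shows that $D^{-1}\preceq D^{-1}P$ has bounded coefficients. So $D$ is invertible at every matrix of $\mathcal H(\Gamma,1)$. Finally, $L$ and $U$ are nilpotent, $T\succeq0$ by (2), and (5) applies to $F=T$ with
$$G=\omega(2-\omega)(I-\omega U)^{-1}(I-\omega L)^{-1}D^{-1}P.$$
This proves (a). For (b), choose $x>0$ with $Ax>0$. Then $PAx>0$, and Lemma 1 applies. □

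In particular, $|T(A)|\le T(\langle A\rangle)$, where $\langle A\rangle=I-|B|$. Comparing two such methods on $M$-matrices therefore amounts to comparing their worst convergence factors on the $H$-matrices with given moduli.

**Lemma 5.** *If $L,U\ge0$, $U^2=0$ and $z>0$, then $\rho(\mathscr L_1)<1/z$ if and only if $\rho(L+zU)<1$.*

*Proof.* Put $Y=(I-L)^{-1}U$ and $X=Y-U=(I-L)^{-1}LU$. Then $XU=YU=0$ and $\mathscr L_1=(I+U)X$, so
$$\rho(\mathscr L_1)=\rho(X(I+U))=\rho(X).$$
Since $0\le X\le Y$ and $Y^{k+1}=YX^k$, we have $\rho(X)=\rho(Y)$. Now use Lemma 1 and the identity $\sum_k(L+zU)^k=\sum_k(zY)^k(I-L)^{-1}$. □

## 3. Convergence Results

**Theorem 6.** *For a $\nu$-admissible series $F$, the following are equivalent.*

(a) *$F(A)$ is nonsingular for every $A\in\mathcal H(\Gamma,\nu)$.*

(b) *$F(A)$ is nonsingular for every cycle matrix in $\mathcal H(\Gamma,\nu)$.*

(c) *$F$ has a $\nu$-admissible inverse.*

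*Proof.* Only (b)⇒(c) needs proof. The trivial cycles show that the constant part of $F$ is invertible. We may therefore assume that $F=I-H$, where $H=\sum h(u)u$ has no constant part. Its formal inverse is $R=\sum_kH^k=\sum r(u)u$.

Suppose that $r(u)x_0^{|u|}$ is unbounded for some $0<x_0<\nu$, and fix $x\in(x_0,\nu)$. Consider the $\ell^1$ space with basis vectors $e_u$ indexed by walks. For each arc $a=(p,q)$, define
$$Q_ae_u=\begin{cases}e_{ua}+x^{|u|+1}h(ua)\,e_{(q)},&u\text{ ends at }p,\\0,&\text{otherwise.}\end{cases}$$
Since $H$ is admissible, $Q_a$ is a contraction plus a bounded operator of rank at most one. For a walk $v=a_1\cdots a_k$ starting at $p$, induction and the identity $R=I+RH$ give
$$Q_{a_k}\cdots Q_{a_1}e_{(p)}=\sum_{v=v'u}x^{|v'|}r(v')\,e_u.$$
So the joint spectral radius of the $Q_a$ is at least $x/x_0>1$.

By Lemma 2, some product $Q=Q_{a_\ell}\cdots Q_{a_1}$ has $\rho(Q)>1$. Its arcs form a closed walk $w=(p_0,\dots,p_\ell)$, since otherwise $Q^2=0$. Squaring $Q$ if necessary, we may assume $\ell\ge2$. As $Q$ is a contraction plus an operator of finite rank, it has an eigenvalue $\zeta$ with $|\zeta|>1$.

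Choose $\gamma$ with $\gamma^\ell\zeta=1$. An eigenvector for $\zeta$ generates a nonzero $\ell$-periodic sequence of vectors
$$\psi_j=\gamma Q_{a_j}\psi_{j-1},\qquad j\in\mathbb Z.$$
Let $y_j$ be the coefficient of $e_{(p_j)}$ in $\psi_j$. By the definition of $Q_a$, the vector $\psi_j$ has coefficient $\gamma^ky_{j-k}$ at the walk $(p_{j-k},\dots,p_j)$, for $k\ge0$, and vanishes at all other walks. Hence $y\ne0$. With $\beta=\gamma x$, the same definition gives
$$y_j=\sum_{k\ge1}y_{j-k}\,\beta^k\,h(p_{j-k},\dots,p_j).$$
By (4), this says $y^TF(A_{w,\beta})=0$. Since $|\beta|<\nu$, this contradicts (b). □

A *rational block iteration* is a formula built from $A$ and the projections $E_p$ by linear combinations, products and inverses. It is *defined* at $A$ if all its inverses exist there. Examples are block SOR, AOR and SSOR, preceded by any steps (3), with arbitrary complex parameters.

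**Corollary 7.** *Let a rational block iteration $T$ be defined at every cycle matrix in $\mathcal H(\Gamma,\nu)$. Then it is defined on all of $\mathcal H(\Gamma,\nu)$, and*
$$\bigcup_{A\in\mathcal H(\Gamma,\nu)}\sigma(T(A))=\bigcup_{\substack{A\in\mathcal H(\Gamma,\nu)\\A\text{ a cycle matrix}}}\sigma(T(A)).$$
*In particular, $T$ converges on the whole class if and only if it converges on its cycle matrices, and the suprema of the convergence factors agree.*

*Proof.* By Theorem 6 and induction on the formula, every subformula is given by an admissible series. Now apply Theorem 6 to $\lambda I-T$. □

## 4. Comparison Results of Spectral Radius

A comparison requires a single cycle that is slow for one method and fast for the other. Positivity provides such a cycle.

**Theorem 8.** *Let $T_0,\dots,T_s$ be walk series with bounded nonnegative coefficients, and let $\lambda_0,\dots,\lambda_s>0$. If some $A\in\mathcal M(\Gamma)$ satisfies*
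$$\rho(T_0(A))\ge\lambda_0,\qquad \rho(T_i(A))<\lambda_i\quad(1\le i\le s),\tag{6}$$
*then some cycle matrix in $\mathcal M(\Gamma)$ satisfies (6).*

*Proof.* Delete from $\Gamma$ the blocks that are empty in $A$. For $i\ge1$, the constant coefficients satisfy $t_i(p)\le\rho(T_i(A))<\lambda_i$. If $t_0(p)\ge\lambda_0$ for some $p$, a trivial cycle suffices.

Otherwise, let $T_i^\circ$ be the constant part of $T_i$, and put
$$H_i=(\lambda_iI-T_i^\circ)^{-1}(T_i-T_i^\circ),\qquad R_i=\sum_kH_i^k=\sum_ur_i(u)u.$$
By Lemma 1, at every matrix of $\mathcal M(\Gamma)$ we have $\rho(T_i)<\lambda_i$ exactly when $R_i$ converges. Let $C$ bound the coefficients of all the $H_i$, and define
$$\Phi(w)=1+C\sum_{i=1}^s\ \sum_{w=u'uu''}r_i(u),$$
where factors of length zero are allowed. Then
$$\sum_w\Phi(w)B^w=A^{-1}+C\sum_{i=1}^sA^{-1}R_i(A)A^{-1}$$
is finite, whereas $\sum_wr_0(w)B^w$ has an infinite diagonal entry. Hence infinitely many closed walks satisfy $r_0(w)>2\Phi(w)$. Choose one of length $\ell\ge2$, and define $\beta\in(0,1)$ by $\beta^\ell r_0(w)=1$.

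Concatenating factorizations gives $r_0(w^N)\ge r_0(w)^N$. So $R_0$ diverges at $A_{w,\beta}$.

For $i\ge1$, we claim that
$$r_i(v)\le\Phi(w)^N\quad\text{for every subwalk }v\text{ of }w^N.\tag{7}$$
The number $r_i(v)$ is a sum over sets of breakpoints that include both ends of $v$. Each term is the product of the $H_i$-coefficients of the pieces. Assign each position of $w^N$ to one copy of $w$ containing it. In each copy that has breakpoints, fix the first and the last, and let $u$ be the walk between them.

Summing over the breakpoints inside $u$ gives $r_i(u)$. The piece entering this copy from an earlier one, if there is such a piece, contributes at most $C$. A copy without breakpoints contributes $1$. Summing over the choices in all $N$ copies proves (7).

A walk of length $k$ along the cycle lies in $w^N$ for some $N\le k/\ell+2$. By (4) and (7), the row sums of $R_i(A_{w,\beta})$ are at most
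$$\Phi(w)^2\sum_k\big(\beta^\ell\Phi(w)\big)^{k/\ell}<\infty.$$
Thus $A_{w,\beta}$ satisfies (6). □

**Corollary 9.** *Let $T_0,\dots,T_s$ be as in Theorem 8, for example preconditioned SSOR methods with weights in $[0,1]$ and relaxation parameters in $(0,1]$. Let $\varphi:[0,\infty)^s\to[0,\infty)$ be continuous and nondecreasing in each variable. Then*
$$\rho(T_0(A))\le\varphi\big(\rho(T_1(A)),\dots,\rho(T_s(A))\big)$$
*holds on $\mathcal M(\Gamma)$ if and only if it holds for the cycle matrices in $\mathcal M(\Gamma)$.*

*Proof.* If the inequality fails at $A$, take $\lambda_0=\rho(T_0(A))$ and choose $\lambda_i>\rho(T_i(A))$ with $\varphi(\lambda_1,\dots,\lambda_s)<\lambda_0$. Then apply Theorem 8. □

For complete eliminations, all the cycles can be examined by a finite computation.

**Theorem 10.** *Let $T_1,T_2$ be preconditioned SSOR methods with $\omega=1$ and weights in $\{0,1\}$. From these methods and $\Gamma$ one can compute $\kappa^*\in\mathbb Q_{\ge0}\cup\{\infty\}$ such that, for every $\kappa>0$,*
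$$\rho(T_1(A))\le\rho(T_2(A))^\kappa\ \text{ for all }A\in\mathcal M(\Gamma)\quad\Longleftrightarrow\quad\kappa\le\kappa^*.$$

*Proof.* Here $J-S$ is a sum of blocks of $J$. So $T_i$ is built from arcs by sums, products and Neumann series, without subtraction. Its support is an effectively given regular language, and its coefficients are integers. By Lemma 4 they are $0$ or $1$, and no walk of the support is a proper initial part of another.

We can therefore construct a complete deterministic automaton, with state set $\Sigma_i$, that reads arcs. Whenever it completes a word of the support, it records a *stop* and returns to its initial state. For a closed walk $w$, let $f_i(w)$ be the largest limiting number of stops per arc on $www\cdots$, over all starting states.

Each row of $T_i(A_{w,\beta})$ has at most one nonzero entry, namely $\beta^k$, where $k$ is the distance to the next stop. Consequently
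$$\rho(T_i(A_{w,\beta}))=\beta^{1/f_i(w)},$$
read as $0$ if $f_i(w)=0$. By Corollary 9, the equivalence holds with
$$\kappa^*=\inf\{f_2(w)/f_1(w):f_1(w)>0\}.$$

To compute this number, form the product of $\Gamma$ with the first automaton, and keep only the arcs that lie on closed walks. Call the result $\Gamma_1$. Let $\Gamma_2$ have vertices $(v,\phi)$, where $v\in\Gamma_1$ and $\phi:\Sigma_2\to\Sigma_2$. Along each arc of $\Gamma_1$, all the states $\phi(s)$ advance simultaneously. Keep only the part reachable from vertices $(v,\mathrm{id})$.

For a closed walk $c$ in $\Gamma_2$, let $N(c)$ count the stops of the first automaton and $N_s(c)$ those of coordinate $s$. We claim that
$$\kappa^*=\inf_{N(c)>0}\ \max_s\frac{N_s(c)}{N(c)}.\tag{8}$$

Given $w$ with $f_1(w)>0$, pass to a power of $w$ on which a maximizing run of the first automaton is a closed walk of $\Gamma_1$. Repeat this run, starting with $\phi=\mathrm{id}$. The resulting walk in $\Gamma_2$ is eventually periodic, and its period has ratio $f_2(w)/f_1(w)$.

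Conversely, let $c$ be reached from $(v,\mathrm{id})$ along $u$. In $\Gamma_1$, choose a walk $u'$ leading back to $v$. On the closed walk $uc^ku'$, the first automaton has a periodic run with at least $kN(c)$ stops per period. From any state, the second makes at most $k\max_sN_s(c)+|u|+|u'|$ stops per period. Letting $k\to\infty$ proves (8).

Finally, fix a strong component of $\Gamma_2$. The arc counts of its closed walks are nonnegative circulations. Every nonnegative rational circulation is a limit of multiples of such counts: add a fixed closed walk through all arcs to a large integer multiple of the circulation, and take an Euler tour. So the infimum (8) on this component is the value of the linear program
$$\min\{t:\ x\text{ is a nonnegative circulation},\ N(x)=1,\ N_s(x)\le t\text{ for all }s\}.$$
This value is rational, or $\infty$ if the program is infeasible. Take the minimum over the components. □

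Allowing the weight $1/2$ destroys decidability.

**Theorem 11.** *No algorithm solves the following problem. The input is a loopless pattern $\Gamma$ of out-degree at most two and two preconditioned SSOR methods with $\omega=1$ and weights in $\{0,\frac12,1\}$. The method $T_1$ has one simple step and $T_2$ has two simple steps. The question is whether*
$$\rho(T_1(A))\le\rho(T_2(A))\quad\text{for all }A\in\mathcal M(\Gamma).\tag{9}$$
*This remains true for instances in which all diagonal blocks stay equal to the identity, so that each step is exactly that of* [1].

*Proof.* Given a two-counter machine, we construct an instance for which (9) holds exactly when the machine does not halt.

*Step 1: segments.* Encode counter values $a,b$ by $n=2^a3^b$, as in [19]. The machine becomes a program that starts at $n=1$ and has a single halting instruction. Every other instruction multiplies by $k$, tests divisibility by $k$, or divides by $k$, where $k\in\{2,3\}$. Divisions are exact whenever they are executed.

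Represent the program by *segments* as in the following table. Each segment has an increment $(\xi,\eta)$, an *exit*, and possibly a *successor*. An exit to an instruction leads to the first segment of that instruction.

| Purpose | Increment | Successor | Exit |
|---|---|---|---|
| start | $(0,1)$ | none | first instruction |
| multiply by $k$ | $(-1,k)$ | itself | next instruction |
| divide by $k$ | $(-k,1)$ | itself | next instruction |
| test by $k$ ($k$ segments) | $(-1,1)$ each | the next of the $k$, cyclically | "yes" branch from the $k$th, "no" branch from the others |
| halt | $(-1,0)$ | itself | start |

A *route* moves from segment to segment along successors and exits. A *pass* is a route from the start segment to the halt segment that does not use the exit of the latter.

Along a pass, carry a pair $(x,y)$, initially $(0,0)$, and add the increment of each segment visited. An exit is *honest* if it is taken when $x=0\le y$. It then replaces $(0,y)$ by $(y,0)$. Within an instruction $x$ strictly decreases, so honest exits reproduce the computation, and each instruction is entered with $(x,y)=(n,0)$. We conclude:

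$(*)$ The machine halts if and only if some pass has only honest exits. In that case, such a pass can be chosen to end with $(x,y)=(0,0)$.

*Step 2: the pattern.* Put $K=800$. Replace each segment by a path $c_1,\dots,c_K$, and give it a second path $b_1,\dots,b_K$, called its *link*. Write $c_i'$ for the vertices of its successor and $c_i''$ for those of the segment at its exit. Add the arcs
$$c_K\to c_1',\qquad c_K\to b_1,\qquad b_K\to c_1''.$$
This defines $\Gamma$. Arcs and pivots that refer to a missing successor are omitted. Every nontrivial closed walk has length at least $K$, so two steps (3) leave all diagonal blocks equal to the identity.

Divide the vertices $c_i$ into three *lanes*. Lane 1 has $i\equiv1\pmod4$, lane 2 has $i$ even, and lane 3 has $i\equiv3\pmod4$. Put
$$d_1=24+\xi+\eta,\qquad d_2=24+\xi-2\eta,\qquad d_3=24-2\xi+\eta.\tag{10}$$
Then $d_j\ge17$ and $d_1+d_2+d_3=72$. In each segment, mark one vertex $c_i$ in each range $10t\le i\le10t+3$, $1\le t\le72$, so that lane $j$ receives $d_j$ marks.

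Number the marked vertices of $\Gamma$ first. Then number the others in order of decreasing position within their paths, breaking ties arbitrarily.

*Step 3: the methods.* In $T_1$, the predecessor of each marked vertex pivots on that vertex. In each segment, 24 of these weights are $\frac12$ and 48 are $1$. In the start segment, one of the weights $1$ is changed to $0$.

For $T_2$, put $c_{K+i}=c_i'$ and $b_{K+1}=c_1''$.

* In the first step, each $c_i$ pivots on $c_{i+1}$ with weight $1$, and $b_K$ pivots on $c_1''$ with weight $\frac12$.
* In the second step, each $c_i$ with $i$ odd pivots on $c_{i+2}$, the vertex $c_K$ pivots on $b_1$, and each $b_i$ pivots on $b_{i+1}$. These weights are $1$, except for the halt segment and its link, where row $c_K$ has weight $0$ and row $b_1$ has weight $\frac12$.

*Step 4: the methods on a cycle.* Let $w$ be a closed walk of length $\ell$, starting at the beginning of a segment, and let $0<\beta<1$. By (3), each row of the preconditioned form of $A_{w,\beta}$ describes a random forward jump along $w$, of length at most four. The corresponding entry of $L+U$ is the probability of the jump times $\beta$ to the power of its length.

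By our numbering, a jump belongs to $U$ exactly when it leaves a marked vertex or crosses from the end of one path to the beginning of the next. Two such jumps are never consecutive. So $U^2=0$, and Lemma 5 applies. We therefore give each jump in $U$ an extra factor $z\ge1$.

Suppose that $w$ traverses $M$ paths, that $N$ of these are segments, and that it visits the start segment $h$ times. The crossings between paths contribute $z^M$ per turn for both methods. For $T_1$, the jumps visit every unmarked vertex, and the marks contribute
$$\Lambda_1(z)=z^h\Big(\frac{1+z}2\Big)^{24N}.\tag{11}$$

For $T_2$, two applications of (3) give the following jumps. Inside a segment, $c_i\to c_{i+4}$ for odd $i$ and $c_i\to c_{i+2}$ for even $i$, so lanes are preserved. If $w$ continues to the successor, the last jumps are
$$c_{K-3}\to c_1',\qquad c_K\to c_2',\qquad c_{K-1}\to c_3',$$
which again preserve lanes.

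If $w$ takes the link, then lanes 1 and 3 land on $b_1$ and lane 2 lands on $b_2$. Inside the link, $b_i\to b_{i+2}$. Finally, $b_{K-1}$ jumps to $c_1''$ or $c_2''$, and $b_K$ jumps to $c_2''$ or $c_3''$, with probability $\frac12$ each. On the link of the halt segment, all lanes land on $b_1$, which jumps to $b_2$ or $b_3$ with probability $\frac12$ each.

Thus a segment, an ordinary link and the halt link act on row vectors indexed by lanes through the matrices
$$Z=\operatorname{diag}(z^{d_1},z^{d_2},z^{d_3}),\qquad X=\frac12\begin{pmatrix}1&1&0\\0&1&1\\1&1&0\end{pmatrix},\qquad X_0=\mathbf 1\pi,$$
respectively, where $\mathbf 1=(1,1,1)^T$ and $\pi=(\frac14,\frac12,\frac14)$. Let $Q_w$ be the product of these matrices along $w$, and put $\Lambda_2(z)=\rho(Q_w)$.

Cut each sequence of jumps into complete turns around $w$ and two end pieces of bounded length. This shows that $\sum_k(L+zU)^k$ converges exactly when $\beta^\ell z^M\Lambda_i(z)<1$. By Lemma 5,
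$$\rho(T_i(A_{w,\beta}))<1/z\quad\Longleftrightarrow\quad\beta^\ell z^M\Lambda_i(z)<1.\tag{12}$$

Taking $z=1$ shows that both radii are below $1$. If $\Lambda_1\le\Lambda_2$ on $[1,\infty)$, then (12) gives $\rho(T_1)\le\rho(T_2)$ for every $\beta$. If $\Lambda_1(z)>\Lambda_2(z)$ for some $z>1$, the choice $\beta^\ell z^M\Lambda_1(z)=1$ gives $\rho(T_1)\ge1/z>\rho(T_2)$. By Corollary 9, statement (9) is therefore equivalent to
$$\Lambda_1(z)\le\Lambda_2(z)\quad\text{for all closed walks }w\text{ and all }z\ge1.\tag{13}$$

*Step 5: degrees.* Take a route with $N\ge2$ segments that avoids the halt link. Let $Q$ be its matrix product, and put $q(z)=\pi Q\mathbf 1$. Multiply $\pi$ by the successive factors of $Q$, and let $(a_1,a_2,a_3)$ be the degrees in $z$ of the three entries. Initially they are zero.

A segment adds $(d_1,d_2,d_3)$. This increases the sum of the degrees by $72$ and, by (10), adds $(\xi,\eta)$ to the pair
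$$(x,y)=\Big(\frac{a_1-a_3}3,\ \frac{a_1-a_2}3\Big).$$
A link replaces the degrees by
$$\big(\max(a_1,a_3),\ \max(a_1,a_2,a_3),\ a_2\big).$$
This never decreases their sum. It preserves the sum exactly when $a_1=a_3\ge a_2$, that is, when $x=0\le y$. In that case it replaces $(0,y)$ by $(y,0)$.

Since $\deg q=\max_ja_j$, we obtain three facts:

1. Always $\deg q\ge24N$.
2. If the route is a pass with a dishonest exit, the first such exit increases the sum, so $\deg q\ge24N+1$.
3. If the route is a pass with only honest exits that ends at $(0,0)$, then $\deg q=24N$.

The polynomial $q$ has nonnegative coefficients that sum to $1$. Its leading coefficient is at least $2^{-N-2}\ge4^{-N}$, and all its exponents are at least $17N$. So if $\deg q\ge24N+\varepsilon$ with $\varepsilon\in\{0,1\}$, then for $z\ge1$,
$$q(z)\ge z^{24N+\varepsilon}\max\{\tfrac14,z^{-8}\}^N\ge z^\varepsilon\Big(\frac{1+z}2\Big)^{24N}.\tag{14}$$
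For the last inequality, put $t=1/z$. If $t\le\frac12$, then $(\frac{1+t}2)^{24}\le(\frac34)^{24}<\frac14$. If $\frac12\le t\le1$, convexity gives $(\frac{1+t}2)^3\le t$.

*Step 6: conclusion.* The matrix $X_0$ has rank one. So if $w$ uses the halt link, then $\Lambda_2$ is the product of the polynomials $q$ of its $h$ passes.

Suppose that the machine halts. Close the pass given by $(*)$ with the halt link. Then $\Lambda_2$ has degree $24N$ and $\Lambda_1$ has degree $24N+1$. So (13) fails for large $z$.

Suppose that the machine does not halt. If $w$ uses the halt link, every pass has a dishonest exit. Multiplying (14), with $\varepsilon=1$, over the passes gives $\Lambda_2\ge\Lambda_1$. If $w$ avoids the halt link, then $h=0$. Apply (14) to $w^k$ with $\varepsilon=0$ and use
$$\rho(Q_w)=\lim_{k\to\infty}(\pi Q_w^k\mathbf 1)^{1/k}.$$
Again $\Lambda_2\ge\Lambda_1$, so (13) holds. Lemma 3 completes the proof. □

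With more steps, the preconditioners can impose the pattern themselves.

**Theorem 12.** *Let the input be $m$ and two preconditioned SSOR methods with $\omega=1$, weights in $\{0,\frac12,1\}$, and at most two pivots per block row in each step. It is undecidable whether $\rho(T_1(A))\le\rho(T_2(A))$ for all nonsingular $M$-matrices $A$ partitioned into $m\times m$ blocks.*

*Proof.* Positive row scaling does not change either method, so we may assume a unit diagonal. Take an instance $\Gamma$ of Theorem 11. For each of its blocks $p$, add a block $p^*$, and number the new blocks last. Precede both methods by the following steps, all with weight $1$.

1. For each unstarred $q$ in turn, all other unstarred rows pivot on $q$. This is Gauss–Jordan elimination. Afterwards, the off-diagonal blocks of the unstarred rows lie in starred columns.
2. Each row $p^*$ pivots in turn on every unstarred $q$ for which $(p,q)$ is not an arc of $\Gamma$. The fill lies in starred columns.
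3. In one step, each row $p$ pivots on $p^*$, and each row $p^*$ pivots on the at most two out-neighbours of $p$.
4. Apply Gauss–Jordan elimination among the starred rows.

After the third stage, the starred rows vanish in the unstarred columns, and the unstarred principal submatrix $I-B'$ has pattern $\Gamma$. The final matrix is therefore
$$\begin{pmatrix}I-B'&*\\0&D'\end{pmatrix},$$
with $D'$ block diagonal. By Lemma 4(b), $I-B'\in\mathcal M(\Gamma)$. The remaining steps involve only unstarred rows and pivots. So the enlarged iteration matrices are block triangular, with diagonal blocks $T_i(I-B')$ and $0$.

Every $I-B'\in\mathcal M(\Gamma)$ arises in this way. Indeed, take
$$B=\begin{pmatrix}0&I\\B'&0\end{pmatrix},\qquad \rho(B)=\rho(B')^{1/2}<1.$$
The first two stages do nothing, and the third produces $B'$. Hence the enlarged comparison holds exactly when (9) does. □

**Corollary 13.** *In Theorems 11 and 12, no computable function of the input bounds the order of the smallest counterexample to a false comparison. If ZFC is consistent, some true comparison of each kind is not provable in ZFC.*

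*Proof.* For fixed block orders, the comparison is a first-order statement about real numbers and is decidable by Tarski's theorem. A computable bound on the order would thus decide the whole problem. For the second assertion, apply the construction to a machine that searches for a contradiction in ZFC, and use Gödel's second incompleteness theorem. □

We do not settle decidability when both methods consist of a single simple step with fractional weights, or when $\omega<1$ is fixed.

## 5. Numerical Examples

**Example 14.** Consider unpreconditioned SSOR with identity diagonal blocks and $0<\omega<2$. Put $\mu=(1-\omega)^2$. Then $\lambda$ is an eigenvalue of $\mathscr L_\omega$ exactly when
$$(\lambda-\mu)I-\omega(\lambda+1-\omega)J-\omega^2(1-\lambda)LU$$
is singular. Suppose that the block numbers along a closed walk of length $\ell$ have $k$ local minima. On its cycle matrix, $LU$ consists of $k$ nonoverlapping shortcuts. Expanding the determinant gives
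$$(\lambda-\mu)^\ell=(\omega\beta)^\ell(\lambda+1-\omega)^{\ell-2k}\big((2-\omega)^2\lambda\big)^k,$$
an equation of the type found in [9].

As $m$ varies, $2k/\ell$ takes the value $1$ and arbitrarily small positive values. By Corollary 7, the nonzero SSOR eigenvalues of all such matrices with $\rho(|B|)<\nu$ are exactly the nonzero solutions of
$$|\lambda-\mu|<\nu\omega\max\big\{|\lambda+1-\omega|,\ (2-\omega)|\lambda|^{1/2}\big\}.$$
For $\nu>\frac12$, the point $-1$ enters this region when $\omega$ exceeds $2/(1+\sqrt{2\nu-1})$. This is the threshold of Neumaier and Varga [8].

**Example 15.** A short cycle shows that increasing a weight within $[0,1]$ can slow a method down. Take the cycle $5\to4\to1\to3\to2\to5$, with blocks of order one and $\beta^5=\frac14$. In one simple step, let row 4 pivot on 1 with weight $1$, and let row 5 pivot on 4 with weight $\alpha$. For $\omega=1$, Lemma 5 gives
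$$4\rho^2=(1-\alpha)\rho+\alpha.$$

| $\alpha$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| $\rho$ | 0.250 | 0.361 | 0.422 | 0.465 | 0.500 |

Without preconditioning the radius is $0.5$. At $\alpha=1$, the second pivot cancels the entire gain of the first.
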